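# The Worst-Case Cost of Coordinatewise Gaussianization in Nearest Shrunken Centroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai, He, and Zou (2022) showed that the normal score transformation protects the nearest shrunken centroids classifier against heavy tails. We determine how far their variable selection guarantee can be improved. Consider a two-class location model with continuous noise, fixed class probabilities $\pi_\pm$, and $d\le p/2$ relevant features among $p\to\infty$, where $\log p=o(n)$. Under normal noise, exact selection becomes possible at the standardized effect size $\theta_n=(\sqrt{2\log p}+\sqrt{2\log d})/\sqrt{n\pi_+\pi_-}$. We prove that the worst-case threshold of the normal score classifier over noise laws with finite variance is exactly $2\theta_n$. No other monotone rank scores do better. The unfavorable laws depend on $n$, but they are sub-Gaussian and close to normal in Wasserstein distance. Gaussianization can therefore quadruple the required sample size. In particular, the Chernoff–Savage efficiency bound of 1 becomes exactly 1/4 when it must hold uniformly over the noise law. The loss disappears for unimodal noise. For general noise, adding a runs test gives a rank-based selector that attains the minimax threshold $\theta_n$.

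**Keywords:** Chernoff–Savage theorem; Minimax threshold; Nearest shrunken centroids; Normal scores; Runs test.

## 1. Introduction

A common first step in data analysis replaces the observation of rank $r$ in each feature by the normal score $\Phi^{-1}\{r/(n+1)\}$. Mai, He, and Zou (2022), henceforth MHZ, gave a high-dimensional theory for this step. Their bounds contain extra logarithmic factors, which Zhao (2026) removed for correlation matrices in the Gaussian copula model.

We study their supervised application, in which the nearest shrunken centroids classifier (NSC; Tibshirani et al. 2002) is run on normal scores (NS-NSC). Theorem 6 of MHZ shows that NS-NSC selects the right features if the signal is of larger order than $\sqrt{\log p\log n/n}$. Their signal condition involves the centroids after Gaussianization as well as the original ones. It leaves open how much signal the transformation itself can remove.

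Classical theory suggests that it removes none. Chernoff and Savage (1958) proved that, for each regular noise law, the normal score test has Pitman efficiency at least 1 relative to the $t$-test. One might then expect NS-NSC to succeed at the threshold for normal noise, which is

$$\theta_n=\frac{\sqrt{2\log p}+\sqrt{2\log d}}{\sqrt{n\pi_+\pi_-}} \tag{1}$$

standard deviations (Butucea et al. 2018; Gao and Stoev 2020). However, Pitman efficiency fixes the noise law before $n$ grows. In high dimensions each feature has its own law, and a guarantee must cover all of them at the same $n$. We show that this changes the answer.

Our contributions are as follows. They assume continuous noise and fixed class probabilities. The selection results also assume $p\to\infty$, $d\le p/2$ and $\log p=o(n)$.

- We prove a uniform Chernoff–Savage inequality. With exponentially high probability, normal scores retain essentially half or more of a small standardized shift. The constant $1/2$ is sharp.
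- NS-NSC selects exactly above $2\theta_n$, uniformly over the noise laws. For unimodal noise it does so above $\theta_n$.
- Below $2\theta_n$, NSC is not uniformly consistent with any monotone rank scores. This covers the Winsorized transformation and every other target distribution.
- NS-NSC supplemented by a runs test selects exactly above $\theta_n$. No procedure does so uniformly below $\theta_n$.

We are not aware of an earlier determination of the uniform constant. The closest results of a different kind are the mean estimators of Catoni (2012) and Lee and Valiant (2021), which attain the Gaussian deviation constant under finite variance. They use the raw values, and their error bounds involve the variance. The selectors studied here use only ranks, need no knowledge of scale, and place no moment condition on the irrelevant features.

Section 2 presents the uniform inequality, and Section 3 constructs the unfavorable noise. Section 4 treats variable selection, and Section 5 discusses the scope of the results. Complete proofs follow in the supplementary materials.

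## 2. A Uniform Inequality for Coordinatewise Gaussianization

### 2.1. The Score Statistic

Let $Y^1,\dots,Y^n$ be independent labels with $\Pr(Y^i=\pm1)=\pi_\pm$, where $\pi_+\in(0,1)$ is fixed. Let $n_\pm$ be the class sizes, and write

$$y_i=1(Y^i=+1),\qquad c_i=y_i-\frac{n_+}{n},\qquad \nu=\|\mathbf c\|^2=\frac{n_+n_-}{n},\qquad N=n\pi_+\pi_- .$$

For scores $a_1\le\dots\le a_n$ and a vector $\mathbf x$ without ties, define

$$S(\mathbf x)=\sum_{i=1}^n c_i\,a_{\operatorname{rank}(x_i)}. \tag{2}$$

Thus $S/\nu$ is the difference between the two class centroids after transformation. Unless stated otherwise, $a_r=\Phi^{-1}\{r/(n+1)\}$.

A single feature has the form $\boldsymbol\epsilon+\theta\mathbf y$. The $\epsilon_i$ are independent draws from a continuous distribution function $F$, independent of the labels. The statistic $S(\boldsymbol\epsilon+\theta\mathbf y)$ is nondecreasing in $\theta$, and the law of $S(\boldsymbol\epsilon)$ does not depend on $F$. We call $S(\boldsymbol\epsilon+\theta\mathbf y)-S(\boldsymbol\epsilon)$ the *gain*.

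To cover laws without moments, let $\phi$ be the standard normal density, put $\psi=\phi\circ\Phi^{-1}$ on $[0,1]$, and define the scale

$$\sigma_*(F)=\inf\left\{\frac{\int_a^b\psi(F(x))\,dx}{\{F(b)-F(a)\}^2}:\ F(a)\le\tfrac14,\ F(b)\ge\tfrac34\right\}.$$

It transforms under affine maps in the same way as the standard deviation $\sigma(F)$.

**Lemma 1.** For every continuous $F$, we have $0<\sigma_*(F)\le\min\{\sigma(F),\,2\,\mathrm{IQR}(F)\}$.

### 2.2. The Inequality

For $\theta>0$, divide the line into cells $I_k=(k\theta,(k+1)\theta]$, and let $q_k$ be the mass of $I_k$ under $F$. With $K=\lfloor n^{3/4}\rfloor$, set

$$D(x)=F(x)-F(x-\theta),\qquad m_k=\inf_{x\in I_k}D(x),\qquad V=\sup_{|\mathcal K|\le K}\sum_{k\in\mathcal K}(q_k-m_k). \tag{3}$$

Since $D((k+1)\theta)=q_k$, we have $0\le V\le1$. The quantity $V$ measures the roughness of $F$ at the scale of the shift.

**Theorem 1.** For every $\eta\in(0,1/2)$ there is a constant $C=C(\eta,\pi_+)$ with the following property. If $n\ge C$, $n^{-2/3}\le\theta\le1/C$, and $F$ is continuous with $\sigma_*(F)\le1$, then

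$$\Pr\big\{S(\boldsymbol\epsilon+\theta\mathbf y)-S(\boldsymbol\epsilon)\ge(\lambda-\eta)N\theta\big\}\ge1-e^{-n/C},\qquad \lambda=\max\{\tfrac12,\,1-4V\}.$$

If $F$ has a unimodal density, the same holds with $\lambda=1$.

*Sketch of proof.* The gain has one positive term for each pair of observations whose order is reversed by the shift. About half of the between-class pairs inside a cell are reversed, so cell $k$ contributes a fraction of at least about $q_k^2/2$ of all such pairs. For smooth $F$, pairs in neighboring cells contribute as much again, but in general they may contribute nothing. We bound the weighted sum of the $q_k^2$ by discretizing the argument of Gastwirth and Wolff (1968). □

Together with the example in Section 3, this gives the worst-case power of the two-sample normal score test.

**Corollary 1.** Fix $b>0$ and $z\in\mathbb R$, and let $\theta=b/\sqrt N$. Then

$$\lim_{n\to\infty}\ \inf_F\ \Pr\{S(\boldsymbol\epsilon+\theta\mathbf y)>z\sqrt N\}=\Phi(b/2-z),$$

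where the infimum is over continuous $F$ with variance at most 1. If it is restricted to unimodal densities, the limit is $\Phi(b-z)$.

**Remark 1.** The limiting power under standard normal noise is $\Phi(b-z)$. Guaranteeing this power over all laws of unit variance therefore takes four times as many observations. There is no conflict with Chernoff and Savage (1958). For a fixed density $f$, we have $V\le\|f-f(\cdot-\theta)\|_1\to0$, so $\lambda\to1$ in Theorem 1.

## 3. A Cautionary Example

Suppose that normal noise is nearly rounded to a grid of mesh $h$, and that one class is shifted by slightly less than $h$. A shifted observation passes the observations of the other class in its own cluster, but does not reach the next cluster. On average it advances in rank as if it had moved by $h/2$.

To make this work for all scores at once, we also stretch the tails. Fix $0<\kappa\le\pi_+\pi_-/6$, and choose $\rho\ge1$ such that $E(|Z|-\rho)_+^2\le\kappa^4/4$ for $Z\sim N(0,1)$. For an offset $u\in[0,1)$, let $g_k=(k+u)h$, $k\in\mathbb Z$. Let $g_-$ be the largest grid point not above $-\rho$, and $g_+$ the smallest not below $\rho$. Define the strictly increasing map

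$$\tau_u(z)=\begin{cases}g_--h+(z-g_-)/\kappa,& z<g_-,\\ g_k+\kappa(z-g_k),& g_-\le g_k\le z<g_{k+1}\le g_+,\\ g_++(z-g_+)/\kappa,& z\ge g_+.\end{cases}$$

The noise $\tau_u(Z)$ has a density, and $|\tau_u(z)-z|\le h+(|z|-\rho)_+/\kappa$. For $h\le\kappa/2$ it is therefore sub-Gaussian, uniformly in $h$ and $u$, and

$$E\{\tau_u(Z)-Z\}^2\le\kappa^2,\qquad |\operatorname{sd}\{\tau_u(Z)\}-1|\le\kappa. \tag{4}$$

The next theorem compares a shift of almost $h$ in this noise with a shift of about $h/2$ in normal noise. The parameter $t$ will be used for a change of measure.

**Theorem 2.** Fix a sequence of label vectors with $n_+/n\to\pi_+$. Let $t\to0$ and $h\to0$, with $h\ge n^{-2/3}$. For $\mathbf Z\sim N(-t\mathbf c,\mathbf I)$, put

$$\mathbf X^u=\tau_u(\mathbf Z)+(1-\kappa)h\,\mathbf y,\qquad s=\Big(\frac12+\frac{3\kappa}{\pi_+\pi_-}\Big)h .$$

With probability tending to 1, the following hold for all scores $a_1\le\dots\le a_n$.

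1. $\int_0^1S(\mathbf X^u)\,du\le S(\mathbf Z+s\mathbf y)$.
2. The set of $u$ for which $S(\mathbf Z)\le S(\mathbf X^u)\le S(\mathbf Z+s\mathbf y)$ has measure at least $\kappa$.

## 4. Variable Selection after the Normal Score Transformation

### 4.1. Model

We use the location model of MHZ (Section 4.2.2). We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$ with

$$X_j=\mu_{Yj}+\epsilon_j .$$

The noise vector is independent of $Y$, and $\epsilon_j$ has a continuous distribution function $F_j$. The target is $\mathcal D=\{j:\mu_{+j}\ne\mu_{-j}\}$, which has size $d$. We consider two classes of models.

- In $\mathcal M(\theta)$, the $\epsilon_j$ are independent with finite variances, and $|\mu_{+j}-\mu_{-j}|\ge\theta\,\sigma(F_j)$ for $j\in\mathcal D$.
- In $\mathcal M_*(\theta)$, the dependence and the tails are arbitrary, and $|\mu_{+j}-\mu_{-j}|\ge\theta\,\sigma_*(F_j)$ for $j\in\mathcal D$.

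By Lemma 1, $\mathcal M(\theta)\subset\mathcal M_*(\theta)$. We prove the guarantees on the larger class and the lower bounds on the smaller one. The asymptotic regime is

**(C1)** $p\to\infty$, $\ 1\le d\le p/2$, and $\log p=o(n)$.

### 4.2. Methods

Let $S_j$ be the statistic (2) for feature $j$, with nonconstant scores. As in the theory of MHZ, we set the stabilizing constant $s_0$ of NSC to zero. The standardized centroid contrasts are then $\pm S_j/(\sqrt\nu\,s_j)$, where

$$(n-2)s_j^2=A-S_j^2/\nu,\qquad A=\sum_r(a_r-\bar a)^2 .$$

Hence NSC with threshold $\Delta\geq0$ selects

$$\widehat{\mathcal D}=\Big\{j:\ |S_j|>\Delta\sqrt{\nu A/(n-2+\Delta^2)}\Big\}. \tag{5}$$

We also consider a modification. Sort the observations by feature $j$, and let $R_j$ be the number of runs in the resulting label sequence (Wald and Wolfowitz 1940). Define

$$\widehat{\mathcal D}^{\,\mathrm{runs}}=\widehat{\mathcal D}\cup\big\{j:\ R_j<2\nu-4\sqrt{n\log p}\big\}. \tag{6}$$

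This set can be computed from the labels and the Gaussianized data alone.

### 4.3. Theories

Throughout, $\zeta\in(0,1)$ is fixed and $\theta_n$ is given by (1).

**Theorem 3.** Assume (C1). With normal scores and $\Delta=(1+\zeta/3)\sqrt{2\log p}$,

$$\inf_{\mathcal M_*(2(1+\zeta)\theta_n)}\Pr(\widehat{\mathcal D}=\mathcal D)\to1 .$$

The same holds over the models in $\mathcal M_*((1+\zeta)\theta_n)$ whose relevant features have unimodal noise densities.

**Remark 2.** For noise of unit variance, Theorem 3 removes the factor $\sqrt{\log n}$ from the signal requirement in Theorem 6 of MHZ. It also removes their assumption on the Gaussianized centroids. Through $\sigma_*$, it covers laws such as the Cauchy as well.

The factor 2 cannot be reduced by changing the scores or the threshold.

**Theorem 4.** Assume (C1). For each $n$, take any deterministic, nonconstant scores $a_1\le\dots\le a_n$ and any threshold $\Delta$, which may depend on the data. Then

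$$\limsup_{n\to\infty}\ \inf_{\mathcal M(2(1-\zeta)\theta_n)}\Pr(\widehat{\mathcal D}=\mathcal D)<1 .$$

If $d\to\infty$, the infimum tends to 0.

**Remark 3.** The proof uses only normal noise and the noise of Section 3. Under these laws, NSC on the raw data succeeds at $(1+\zeta)\theta_n$; see Section S5. For $\zeta\le1/3$, the models in the proof are thus ones in which NSC is consistent and NS-NSC is not.

The lost signal is still present in the ranks, because roughness at the scale of the shift reduces the number of runs.

**Lemma 2.** Let $n\ge4$, let $R$ be the number of runs for the feature $\boldsymbol\epsilon+\theta\mathbf y$, and put $B=2\nu-R$. If $\theta=0$, then $|EB|\le2$. If $\theta>0$, then $EB\ge-2$ and

$$\pi_+\pi_-V\le\sqrt{(EB+2)/(2n)}+3n^{-1/4}.$$

**Theorem 5.** Assume (C1). With normal scores and $\Delta=(1+\zeta/3)\sqrt{2\log p}$,

$$\inf_{\mathcal M_*((1+\zeta)\theta_n)}\Pr(\widehat{\mathcal D}^{\,\mathrm{runs}}=\mathcal D)\to1 .$$

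**Remark 4.** On its own, the runs test has zero Pitman efficiency against normal shifts (Mood 1954). Here it acts as a power enhancement component in the sense of Fan, Liao, and Yao (2015). For fixed densities, the number of runs is known to measure a divergence between the classes (Henze and Penrose 1999). Lemma 2 supplies a finite-sample bound, which we need because the laws vary with $n$.

Finally, standard arguments show that Theorem 5 is optimal. Part 1 below is the known Gaussian bound, and part 2 is the strong converse argument from channel coding.

**Proposition 1.** Let $\widetilde{\mathcal D}$ be any selector based on the raw data. Then $\inf_{\mathcal M(\theta)}\Pr(\widetilde{\mathcal D}=\mathcal D)\to0$ in each of the following cases.

1. (C1) holds and $\theta=(1-\zeta)\theta_n$.
2. $1\le d\le p/2$, $(\log p)/n\to\ell>0$, and $\theta>0$ is fixed with $\min\{\log2,\ \tfrac12\log(1+\pi_+\pi_-\theta^2)\}<\ell$.

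If $\log d=o(\log p)$ in part 2, then $\pi_+\pi_-\theta_n^2\to2\ell$, while $\tfrac12\log(1+2\ell)<\ell$. So the condition $\log p=o(n)$ cannot be dropped from Theorem 5, whatever selector is used.

## 5. Discussion

Under (C1), the worst-case threshold of NS-NSC is $2\theta_n$, and the minimax threshold is $\theta_n$. The normal is a minimax choice of target distribution for NSC. The gap comes from summarizing the ranks by two centroids, since the runs test recovers the difference from the same ranks.

The unfavorable noise is clustered near a grid whose mesh matches the effect size. For unimodal noise, NS-NSC already attains $\theta_n$. When the shape of the noise is unknown, (6) gives the same guarantee at little extra computational cost.

Like Theorems 5 and 6 of MHZ, our results concern variable selection with two classes. We make no claim about misclassification rates or about class probabilities that tend to zero.

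## Supplementary Materials

### S1. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Every admissible interval contains $\{1/4<F<3/4\}$, which has positive length. Hence $\sigma_*>0$. Taking $a,b$ to be the quartiles and using $\psi\le1/2$ gives $\sigma_*\le2\,\mathrm{IQR}$.

Suppose that $\sigma(F)<\infty$, and let $Z=\Phi^{-1}(F(\epsilon))$. Then $\psi(F(x))=\operatorname{cov}\{1(\epsilon>x),Z\}$. Integration in $x$ gives $\int\psi(F)\,dx=\operatorname{cov}(\epsilon,Z)\le\sigma(F)$. Now let $a\to-\infty$ and $b\to\infty$. □

*Proof of Theorem 1.* We use constants $\alpha,\gamma\in(0,1/8)$, chosen at the end to depend only on $\eta$. We take $n$ large and $\theta\le\gamma^2/4$.

**Step 1: a regularity event.** The variables $U_i=F(\epsilon_i)$ are uniform on $[0,1]$. Let $G_\pm$ be their empirical measures in the two classes. Let $\mathcal E$ be the event that $\nu\ge(1-\gamma)N$ and, for both signs,

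$$\sum_{k}\big|G_\pm(J_k)-|J_k|\big|\le\gamma/2$$

for every family of at most $K$ disjoint intervals $J_k\subset[0,1]$.

Divide $[0,1]$ into $M=\lceil n^{4/5}\rceil$ equal bins. At most $2K$ bins contain an endpoint of some $J_k$. The displayed sum is therefore at most

$$\sum_{\text{bins }J}|G_\pm(J)-1/M|+4K/M .$$

Given the labels, Hoeffding's inequality and a union bound over sets of bins show that the first term exceeds $\gamma/4$ with probability at most $2^M\exp(-n_\pm\gamma^2/32)$. Also $K/M\to0$ and $n_\pm\ge\nu$, and the condition on $\nu$ fails with exponentially small probability. Thus $\Pr(\mathcal E)\ge1-e^{-n/C}$. We work on $\mathcal E$ from now on.

Let $A_k=(F(k\theta),F((k+1)\theta)]$, which has length $q_k$. Let $e_k$ be the supremum of $|G_\pm(J)-|J||$ over both signs and all intervals $J\subset A_k$. Any sum of at most $K$ distinct terms $e_k$ is at most $\gamma$.

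**Step 2: counting reversed pairs.** Call $(i,l)$ *reversed* if $y_i=1$, $y_l=0$ and $\epsilon_l-\theta<\epsilon_i<\epsilon_l$. Let $n_+n_-W_k$ be the number of reversed pairs with $\epsilon_l\in I_k$. Counting only pairs inside $I_k$ gives

$$W_k\ge\int_{A_k}\{v-F(k\theta)-e_k\}_+\,dG_-(v)\ge\int_0^\infty(q_k-2e_k-t)_+\,dt=\tfrac12(q_k-2e_k)_+^2. \tag{7}$$

For $x\in I_k$, the interval $(F(x-\theta),F(x))$ has length at least $m_k$ and lies in $A_{k-1}\cup A_k$. Since $m_k\le q_k$, we also have

$$W_k\ge(q_k-e_k)_+(m_k-e_k-e_{k-1})_+\ge(m_k-e_k-e_{k-1})_+^2. \tag{8}$$

As $t$ increases from 0 to $\theta$, the ordering of $\boldsymbol\epsilon+t\mathbf y$ almost surely changes by one adjacent transposition for each reversed pair. A transposition at ranks $r,r+1$ increases $S$ by

$$a_{r+1}-a_r=\frac1{(n+1)\psi(\xi)}\quad\text{for some }\xi\in\Big(\frac r{n+1},\frac{r+1}{n+1}\Big). \tag{9}$$

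Note that $n_+n_-/(n+1)\ge(1-2\gamma)N$.

If some $q_k\ge3\gamma$, then (7) and (9) show that the gain is at least $(1-2\gamma)N\gamma^2/2\ge N\theta$. This proves the theorem in that case. Assume from now on that all $q_k<3\gamma$.

**Step 3: summing the increments.** Consider a reversed pair with $\epsilon_l\in I_k$. For all $t\in[0,\theta]$, the rank of observation $l$ divided by $n$ lies in

$$[F((k-1)\theta)-\gamma,\ F((k+1)\theta)+\gamma].$$

So $\xi$ in (9) is within $8\gamma$ of $F(x)$ for every $x\in I_k$. Writing $\omega$ for the modulus of continuity of $\psi$, we get

$$\psi(\xi)\le\psi_k:=\inf_{x\in I_k}\psi(F(x))+\omega(8\gamma).$$

Since $\sigma_*(F)\le1$, there are $a<b$ with $w=F(b)-F(a)\ge1/2$ and $\int_a^b\psi(F)\,dx\le w^2+\alpha$. The interval $[a,b]\cap\{\alpha\le F\le1-\alpha\}$ has mass at least $w-2\alpha$ and length at most $L=2/\psi(\alpha)$. Let $\mathcal K$ index the cells contained in it. Then

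$$|\mathcal K|\le L/\theta\le K,\qquad \sum_{\mathcal K}q_k\ge w-2\alpha-6\gamma,\qquad \theta\sum_{\mathcal K}\psi_k\le w^2+\alpha+L\omega(8\gamma).$$

By the Cauchy–Schwarz inequality, the gain is at least

$$(1-2\gamma)N\sum_{\mathcal K}\frac{W_k}{\psi_k}\ \ge\ (1-2\gamma)N\theta\,\frac{\big(\sum_{\mathcal K}\sqrt{W_k}\big)^2}{w^2+\alpha+L\omega(8\gamma)} .$$

By (7) and (8),

$$\sum_{\mathcal K}\sqrt{W_k}\ge\max\Big\{\frac{w-2\alpha-8\gamma}{\sqrt2},\ w-V-2\alpha-8\gamma\Big\}.$$

For $w\ge1/2$ we have $(w-V)_+^2/w^2\ge1-4V$. Choosing first $\alpha$ and then $\gamma$ small makes the gain at least $(\lambda-\eta/2)N\theta$, uniformly in $w$ and $V$.

Finally, suppose that $F$ has a unimodal density $f$ with mode $x_0$. The derivative $D'(x)=f(x)-f(x-\theta)$ is nonnegative before $x_0$, nonincreasing on $(x_0,x_0+\theta)$, and nonpositive afterwards. So $D$ is unimodal and $m_k=\min(q_{k-1},q_k)$. It follows that

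$$V\le\sum_k(q_k-q_{k-1})_+=\max_kq_k<3\gamma .$$

Requiring also $12\gamma\le\eta/2$ proves the last assertion. □

### S2. Proof of Theorem 2

Let $\tau$ be strictly increasing and $\vartheta\ge0$. Summation by parts gives

$$S(\tau(\mathbf Z)+\vartheta\mathbf y)-S(\mathbf Z)=\sum_{r=1}^{n-1}(a_{r+1}-a_r)T_r, \tag{10}$$

where $T_r\ge0$ is the increase in the number of class $+$ observations with rank above $r$.

Let $x=Z_{(r)}$. List the class $+$ values of $\mathbf Z$ at or below $x$ as $v_1>v_2>\cdots$, and the class $-$ values above $x$ as $w_1<w_2<\cdots$. The order within each class is unchanged. Hence the top $n-r$ positions gain exactly $v_1,\dots,v_{T_r}$ and lose exactly $w_1,\dots,w_{T_r}$. Therefore

$$T_r\ge m\iff v_m,w_m\text{ exist and }\tau(w_m)-\tau(v_m)<\vartheta . \tag{11}$$

Write $T_r^u$ for the count belonging to $\mathbf X^u$, and $T'_r$ for the count belonging to $\mathbf Z+s\mathbf y$.

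The map $\tau_u$ jumps by at least $(1-\kappa)h$ at each grid point of $[g_-,g_+]$. So a pair that satisfies (11) for $\mathbf X^u$ either lies in one grid cell of $[g_-,g_+)$, or lies in one tail and has $w_m-v_m<\kappa h$.

**Ranks with $|x|>\rho+1$.** For $h<1$, the point $x$ lies in a tail for every $u$. Since $\kappa h\le s$, (11) gives $T_r^u\le T'_r$.

**Ranks with $|x|\le\rho+1$.** Cover $[-\rho-2,\rho+2]$ by bins of width $n^{-3/4}$. Each class has an expected count of order $n^{1/4}$ in each bin. By Chernoff's inequality and a union bound, with probability tending to 1 all these counts equal $1+o(1)$ times their means. Since $t\to0$ and $n^{-2/3}\le h\to0$, on this event

$$\#\{i:Y^i=\pm1,\ Z_i\in J\}=n\pi_\pm\phi(x)|J|+o(nh),$$

uniformly over $|x|\le\rho+1$ and intervals $J\subset[x-h,x+h]$.

Let $v$ be the fractional part of $x/h-u$. If $x\in[g_-,g_+)$, counting the observations on either side of $x$ in its cell gives

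$$T_r^u\le nh\phi(x)\big[\min\{\pi_+v,\ \pi_-(1-v)\}+o(1)\big].$$

If $x$ is in a tail, then $T_r^u\le nh\phi(x)\{\kappa+o(1)\}$. When $u$ is uniform, so is $v$, and $\int_0^1\min\{\pi_+v,\pi_-(1-v)\}\,dv=\pi_+\pi_-/2$. Thus

$$\int_0^1T_r^u\,du\le nh\phi(x)\{\pi_+\pi_-/2+\kappa+o(1)\}.$$

On the other hand, a shift by $s\le h$ carries every class $+$ value in $(x-\pi_-s,x]$ past every class $-$ value in $(x,x+\pi_+s]$. By (11),

$$T'_r\ge nh\phi(x)\{\pi_+\pi_-/2+3\kappa-o(1)\}.$$

For large $n$, it follows that $\int_0^1T_r^u\,du\le(1-\kappa)T'_r$ for all these ranks.

The weights in (10) are nonnegative, so the two cases together give part 1. For part 2, apply Markov's inequality in $u$ to the portion of (10) with $|Z_{(r)}|\le\rho+1$. On a set of measure at least $\kappa$, this portion is no larger for $\mathbf X^u$ than for $\mathbf Z+s\mathbf y$. The remaining portion is never larger. □

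### S3. Proof of Corollary 1

Let $\mathbf Z\sim N(0,\mathbf I)$. Hájek's projection theorem (van der Vaart 1998, Theorem 13.5) gives $S(\mathbf Z)=\mathbf c^{\mathrm T}\mathbf Z+o_P(\sqrt n)$. In particular, $S(\boldsymbol\epsilon)/\sqrt N$ converges in law to $N(0,1)$. By contiguity, for $s=O(n^{-1/2})$,

$$S(\mathbf Z+s\mathbf y)-S(\mathbf Z)=Ns+o_P(\sqrt n). \tag{12}$$

Theorem 1 now gives both lower bounds on the power. By (12), normal noise attains the unimodal bound.

For the remaining upper bound, let $h=(1+\kappa)\theta/(1-\kappa)$ and take $u$ uniform. Use the noise $\tau_u(Z)/(1+\kappa)$, whose variance is at most 1 by (4). The resulting feature has the ranks of $\mathbf X^u$. Put

$$\Gamma=\{S(\mathbf X^u)-S(\mathbf Z)\}/(N\theta)\ge0 .$$

Theorem 2 with $t=0$ and (12) give $\int_0^1\Gamma\,du\le1/2+C\kappa+o_P(1)$, where $C$ depends only on $\pi_+$. Theorem 1 gives $\Pr(\Gamma<1/2-\kappa)\to0$. Hence

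$$\int_0^1(\Gamma-1/2+\kappa)_+\,du\le(C+1)\kappa+o_P(1).$$

By Markov's inequality, $\Pr(\Gamma>1/2+\sqrt\kappa)\le(C+1)\sqrt\kappa+o(1)$. The power averaged over $u$ is therefore at most

$$\Phi(b/2+b\sqrt\kappa-z)+(C+1)\sqrt\kappa+o(1).$$

Some $u$ has power no larger than this average. Let $\kappa\to0$. □

### S4. Proof of Theorem 3

Let $S_j^0$ be the statistic (2) computed from the noise of feature $j$. The normal scores sum to zero, so $S_j^0$ has the law of $\sum_ra_r(y_r-\pi_+)$. We have $A/n\to1$ and $\sum_r|a_r|^3=O(n)$. Taylor's theorem gives

$$\log Ee^{t(y_r-\pi_+)}\le\pi_+\pi_-t^2/2+|t|^3 .$$

By Chernoff's bound, for $0<x=o(\sqrt n)$,

$$\Pr(|S_j^0|\ge x\sqrt N)\le2\exp\{-(1-o(1))x^2/2\}.$$

Thus, with probability tending to 1,

$$\max_{j\le p}|S_j^0|\le\Big(1+\frac\zeta4\Big)\sqrt{2N\log p},\qquad \max_{j\in\mathcal D}|S_j^0|\le\sqrt{2N\log d}+\frac\zeta6\sqrt{2N\log p}. \tag{13}$$

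The cutoff in (5) equals $\{1+\zeta/3+o_P(1)\}\sqrt{2N\log p}$. So with probability tending to 1 no irrelevant feature is selected.

Affine maps of a feature leave $|S_j|$ unchanged. For $j\in\mathcal D$, we may therefore assume that $\sigma_*(F_j)=1$ and that the shift is positive. Apply Theorem 1 with $\eta=\zeta/12$ at the shift $2(1+\zeta)\theta_n$, or at $(1+\zeta)\theta_n$ in the unimodal case. By (C1), these shifts lie in the permitted range for large $n$. The gain is monotone in the shift, so

$$S_j-S_j^0\ge(1+2\zeta/3)N\theta_n \tag{14}$$

for all $j\in\mathcal D$, except with probability $de^{-n/C}\to0$. By (13) and (14), $S_j\ge(1+\zeta/2)\sqrt{2N\log p}$ for all $j\in\mathcal D$. This exceeds the cutoff. □

### S5. Proofs of Theorem 4 and Remark 3

Let $\theta=2(1-\zeta)\theta_n$ and $h=(1+\kappa)\theta/(1-\kappa)$. Put

$$t=(1-\zeta/2)\sqrt{2(\log d)/N},\qquad t'=(1-\zeta/2)\sqrt{2(\log p)/N}.$$

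Choose $\kappa$ so small that $s\le t+t'=(1-\zeta/2)\theta_n$ in Theorem 2.

Give the irrelevant features standard normal noise. Give each $j\in\mathcal D$ the shift $(1-\kappa)h$ and the noise $\tau_{u_j}(Z_j)$, centered at its mean, with all noise coordinates independent. By (4), for large $n$ every choice of the offsets gives a model in $\mathcal M(\theta)$. It suffices to bound the success probability averaged over independent uniform offsets $u_j$.

Condition on labels with $|n_+/n-\pi_+|\le n^{-1/4}$, an event whose probability tends to 1. The $S_j$ are then independent. Let $P_v$ be the joint law of $\mathbf Z\sim N(v\mathbf c,\mathbf I)$ and an independent uniform $u$. By the Neyman–Pearson lemma, every event $\mathcal A$ satisfies

$$P_v(\mathcal A)\le\Phi\{\Phi^{-1}(P_0(\mathcal A))+|v|\sqrt\nu\}. \tag{15}$$

Let $\beta=(\log p)/p$, and choose $b$ such that

$$P_0\{|S(\mathbf Z)|>b\}\le\beta\le P_0\{|S(\mathbf Z)|\ge b\}.$$

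Some irrelevant feature has $|S_j|\ge b$ with probability at least $1-(1-\beta)^{p/2}\to1$.

Since $\Phi^{-1}(\beta)\sim-\sqrt{2\log p}$ and $t\le t'$, (15) gives $P_v\{|S(\mathbf Z)|>b\}\to0$ for $v=-t$ and for $v=t'$. Under $P_{-t}$, the ranks of $\mathbf Z+(t+t')\mathbf y$ are distributed as those of $\mathbf Z$ under $P_{t'}$. By part 2 of Theorem 2 and monotonicity in the shift,

$$S(\mathbf Z)\le S(\mathbf X^u)\le S(\mathbf Z+(t+t')\mathbf y)$$

with $P_{-t}$-probability at least $\kappa-o(1)$. Consequently $P_{-t}\{|S(\mathbf X^u)|\le b\}\ge\kappa/2$ for large $n$.

A second application of (15) gives, for $j\in\mathcal D$,

$$\Pr(|S_j|\le b)=P_0\{|S(\mathbf X^u)|\le b\}\ge\chi_d:=\Phi\big\{\Phi^{-1}(\kappa/2)-(1-\zeta/4)\sqrt{2\log d}\big\}.$$

We have $\inf_{d\ge1}d\chi_d>0$, and $d\chi_d\to\infty$ as $d\to\infty$. With probability at least $1-e^{-d\chi_d}-o(1)$,

$$\min_{j\in\mathcal D}|S_j|\le\max_{j\notin\mathcal D}|S_j| .$$

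On this event no set of the form (5) equals $\mathcal D$. This proves Theorem 4. □

For Remark 3, note that these noise laws are uniformly sub-Gaussian, with variances bounded away from zero. Given the labels, the noise vector $\boldsymbol\epsilon_j$ of feature $j$ therefore satisfies

$$\log E\exp(v\,\mathbf c^{\mathrm T}\boldsymbol\epsilon_j)\le\nu\sigma^2(F_j)v^2/2+Cn|v|^3,\qquad|v|\le1 .$$

So (13) holds with $\mathbf c^{\mathrm T}\boldsymbol\epsilon_j/\sigma(F_j)$ in place of $S_j^0$. By Bernstein's inequality and $\log p=o(n)$, the raw pooled standard deviations satisfy $\max_j|s_j/\sigma(F_j)-1|\to0$ in probability. The gain on the raw data is exactly $\nu(\mu_{+j}-\mu_{-j})$. The argument of Section S4 then gives exact selection at $(1+\zeta)\theta_n$. □

### S6. Proofs of Lemma 2 and Theorem 5

*Proof of Lemma 2.* Let $\tilde y_i=y_i-\pi_+$. Write $\tilde y_{[r]}$ for its value at the observation of rank $r$, and set $Q=\sum_{r<n}\tilde y_{[r]}\tilde y_{[r+1]}$. Then

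$$R-1=\sum_{r<n}(\tilde y_{[r]}-\tilde y_{[r+1]})^2=2\sum_i\tilde y_i^2-\tilde y_{[1]}^2-\tilde y_{[n]}^2-2Q .$$

Since $E\sum_i\tilde y_i^2=N$ and $E\nu=N-\pi_+\pi_-$, we get $|EB-2EQ|\le2$. If $\theta=0$, then $EQ=0$.

Let $\theta>0$, and let $H$ be the distribution function of $X=\epsilon+\theta y$. Define $g(w)=E\{\tilde y\mid H(X)=w\}$ on $[0,1]$, with $g=0$ elsewhere, and put $\Psi(w)=\int_{-\infty}^wg$. The function $\Psi$ is 1-Lipschitz, and

$$\Psi(H(x))=E\{\tilde y\,1(X\le x)\}=-\pi_+\pi_-D(x). \tag{16}$$

Two observations with $H$-values $w$ and $w'$ are adjacent with probability $(1-|w-w'|)^{n-2}$. Hence

$$EQ=\frac{n(n-1)}2\iint g(w)g(w')(1-|w-w'|)^{n-2}\,dw\,dw'.$$

We use the two identities

$$(1-v)^{n-2}=(n-2)(n-3)\int_0^1(s-v)_+(1-s)^{n-4}\,ds,\qquad 0\le v\le1,$$

$$\iint g(w)g(w')(s-|w-w'|)_+\,dw\,dw'=\int_{\mathbb R}\{\Psi(w+s)-\Psi(w)\}^2\,dw=:s^2\Lambda(s).$$

They give $EQ=nE\Lambda(\mathsf s)\ge0$, where $\mathsf s\sim\mathrm{Beta}(3,n-3)$ has mean $3/n$.

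The moving average $\Psi_s(w)=s^{-1}\int_w^{w+s}\Psi$ is within $s/2$ of $\Psi$. By the Cauchy–Schwarz inequality, its total variation on $[0,1]$ is at most $\sqrt{\Lambda(s)}$. By (16), the numbers $\pi_+\pi_-(q_k-m_k)$ are absolute increments of $\Psi$ over nonoverlapping subintervals of $[0,1]$. Therefore

$$\pi_+\pi_-V\le\sqrt{\Lambda(s)}+Ks\qquad\text{for every }s\in(0,1).$$

Averaging over $\mathsf s$ gives $\pi_+\pi_-V\le\sqrt{EQ/n}+3K/n$, which implies the claim. □

*Proof of Theorem 5.* Put $B_j=2\nu-R_j$. Replacing one observation changes each of $2\nu$ and $R_j$ by at most 2. By the bounded differences inequality (McDiarmid 1989), each tail of $B_j-EB_j$ beyond $x$ has probability at most $\exp\{-x^2/(8n)\}$.

By Lemma 2, an irrelevant feature is added in (6) with probability at most $p^{-2+o(1)}$. Together with (13), this excludes all irrelevant features with probability tending to 1.

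For $j\in\mathcal D$, normalize as in Section S4, which leaves $R_j$ unchanged. Let $\theta\ge(1+\zeta)\theta_n$ be the resulting shift. There are three cases, determined by the model.

- If $\theta\ge2(1+\zeta)\theta_n$, then (14) holds with probability at least $1-e^{-n/C}$, as before.
- If $EB_j\ge8\sqrt{n\log p}$, the runs test selects $j$ with probability at least $1-p^{-2}$.
- Otherwise, Lemma 2 gives $V=O\{(\log p/n)^{1/4}\}=o(1)$, uniformly. Theorem 1 at the shift $\theta$, with $\eta=\zeta/12$, then gives (14) with probability at least $1-e^{-n/C}$.

On the event (13), every feature satisfying (14) exceeds the cutoff as in Section S4. A union bound over $j\in\mathcal D$ completes the proof. □

### S7. Proof of Proposition 1

Choose $\mathcal D$ uniformly among the sets of size $d$. Let each relevant feature be $\theta\tilde{\mathbf y}$ plus independent standard normal noise, where $\tilde y_i=y_i-\pi_+$.

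*Part 1.* Let the irrelevant features be standard normal. Given the labels, the statistics $\xi_j=\tilde{\mathbf y}^{\mathrm T}\mathbf X_j/\|\tilde{\mathbf y}\|$ are independent $N(\theta\|\tilde{\mathbf y}\|1(j\in\mathcal D),1)$. The Bayes rule selects the $d$ largest. Since $\|\tilde{\mathbf y}\|^2/N\to1$ in probability,

$$\min_{j\in\mathcal D}\xi_j\le\{1-\zeta+o_P(1)\}\sqrt{2\log p},\qquad\max_{j\notin\mathcal D}\xi_j=\{1+o_P(1)\}\sqrt{2\log p}.$$

So its success probability tends to 0.

*Part 2.* Let each irrelevant feature be independent of $Y$, with the marginal law of a relevant feature. Reveal $d-1$ randomly chosen members of $\mathcal D$. The remaining member is uniform among $p-d+1\ge p/2$ candidates.

Let $P_j$ be the law under which it is $j$, and let $L_j$ be the likelihood ratio of $P_j$ against the law under which no candidate is relevant. For every $v$, the average success probability of any rule is at most

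$$P_j(L_j>e^{nv})+2e^{nv}/p,$$

where the first term does not depend on $j$. Under $P_j$, the law of large numbers shows that $n^{-1}\log L_j$ converges to the mutual information $I$ between $X_j$ and $Y$. The entropy bound and the Gaussian channel bound give

$$I\le\min\{\log2,\ \tfrac12\log(1+\pi_+\pi_-\theta^2)\}<\ell .$$

Taking $v\in(I,\ell)$ makes both terms tend to 0. □
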